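# A Short Proof of Self-Organisation in the One-Dimensional SOM with a Reduced Width Neighbourhood

Claude

*Autonomous unpublished manuscript*

**Abstract**

Flanagan gave a proof that three separated intervals of positive input probability suffice to order a one-dimensional SOM whose neighbourhood width exceeds half the number of neurons. A short, self-contained proof of that theorem is given here. There are $N$ neurons, and the neighbourhood function is strictly decreasing up to its width $W$, where $(N-1)/2\le W<N$. The gain is bounded away from zero, and the inputs are independent with a common law whose support has at least three points. The weights then become ordered within a fixed time with probability bounded below, uniformly over bounded sets of initial weights. For bounded inputs they become ordered with probability one. The proof uses the fact that the states near which the conclusion fails form a closed set, so that intervals can be replaced by points and approximate clusters of weights by exact ones. The constants obtained are not explicit.

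## 1 Introduction

Ordering in Kohonen's Self-Organising Map (SOM) [9] is usually proved by exhibiting a sequence of inputs which orders the weights and has positive probability. This was done for uniform inputs in [2] and for a wider class of inputs in [1]. More general neighbourhoods were considered in [4], and a generalised winner rule in [11]; see [3] for a survey. Flanagan showed in [5] that two intervals of positive probability suffice when every neuron is updated at every step. In [6] he used a third interval to treat a neighbourhood of reduced width. He continued this work in [7] and, for general widths, in [8]. The texts of [7] and [8] were not available for this note, so the comparisons below are with [6].

Two ideas are taken from [5] and [6]. Weights gathered at one input are spread out in order by another input, and a middle input can be used to select a winner near the middle of the chain. The simplification comes from applying these ideas inside a closed set of hypothetical counterexamples, where one may pass to the limit. No result of the papers above is assumed.

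The state of the SOM is the vector of weights $x=(x_1,\dots,x_N)\in\mathbb R^N$. Given an input $\omega$, the *winner* $v$ is a neuron minimising $|x_v-\omega|$, and the new state $x'$ is given by

$$x_i'-\omega=r_i\,(x_i-\omega),\qquad r_i=1-\alpha\,h(|i-v|).\tag{1}$$

The gain $\alpha$ lies in $[\alpha_m,1]$ for a fixed $\alpha_m>0$. The neighbourhood function has width $W\ge1$ and satisfies

- $1=h(0)>h(1)>\dots>h(W)>0$,
- $h(k)=0$ for $k>W$.

(The strict decrease is misprinted in the list of conditions in [6], but is used in its proofs. It cannot simply be omitted: for $N=3$ and $h(0)=h(1)=h(2)$, a gain below 1 never changes the order of the weights.)

A *run* $\mathbf X(0),\mathbf X(1),\dots$ is obtained by iterating (1) with independent inputs of law $P$. The gain, and the choice between equally near neurons, may depend in any measurable way on the time and on the inputs so far. Probability is denoted by $\pi$.

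Section 2 states the theorem and Section 3 proves the three lemmas behind it. One elementary proposition is checked in the Appendix.

## 2 The Self-Organisation Theorem

Let $\tau_A$ be the first entry time of a run into the set of organised states

$$A=\{x:\ x_1<\dots<x_N\ \text{ or }\ x_1>\dots>x_N\}.$$

**Theorem 1** *Let $W<N\le 2W+1$, and let the support of $P$ contain at least three points. For every compact interval $I$ there are $T<\infty$ and $\delta>0$ such that every run starting in $I^N$ satisfies*

$$\pi(\tau_A\le T)\ge\delta.\tag{2}$$

*If the support of $P$ is also bounded, then $\tau_A<\infty$ with probability one from every initial state.*

This contains Theorem 1 of [6]. The width condition there is $W<N\le 2W-1$, and each of its three disjoint intervals of positive probability contains a point of the support.

**Proof:** Call a state *good* if, for some $T$ and $\delta>0$, (2) holds for all runs starting in some neighbourhood of it. Call it *bad* otherwise. The set of bad states is closed, and it is disjoint from the open set $A$. It is also invariant under reversing the numbering of the neurons. By taking a finite subcover, any compact set of good states has a neighbourhood on which (2) holds with a single pair $T,\delta$.

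Lemmas 2 and 3 below show that there is no bad state, which gives (2) on $I^N$. If $I$ contains the support of $P$ and the initial weights, the run stays in $I^N$. Conditioning at the times $T,2T,\dots$ then gives $\pi(\tau_A>kT)\le(1-\delta)^k$. □

In outline, Lemma 1 lets us present any points of the support, even infinitely often, without leaving the bad states. The rest is deterministic. Lemma 2 alternates between two inputs to produce a bad state which is ordered except for equal weights at its ends. Lemma 3 takes such a state with the fewest equalities and uses a middle input to show that it has none, which is absurd.

## 3 Proving the Theorem

A *move* is one application of (1), with any gain in $[\alpha_m,1]$ and any nearest neuron as winner. The first lemma is a version of the usual passage from a Markov chain to its control model (compare [10, Chapter 7]). Allowing every nearest neuron takes care of the discontinuity of the winner.

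**Lemma 1** *If $x$ is bad and $\omega$ is in the support of $P$, then some move from $x$ with input $\omega$ ends in a bad state.*

**Proof:** The results of all moves from $x$ with input $\omega$ form a compact set $S$. Suppose they are all good. Then for some $\eta>0$, (2) holds with one pair $T,\delta$ for all runs starting within $\eta$ of $S$, in the maximum norm.

Let $\|y-x\|<\eta$ and $|\omega'-\omega|<\eta$. If $\eta$ is small enough, every nearest neuron for $(y,\omega')$ is also a nearest neuron for $(x,\omega)$. Each new weight is a convex combination of the old weight and the input, so every move from $y$ with input $\omega'$ ends within $\eta$ of $S$. Conditioning on the first input, every run from $y$ satisfies

$$\pi(\tau_A\le T+1)\ge\delta\,P\big((\omega-\eta,\omega+\eta)\big)>0.$$

So $x$ is good, a contradiction. □

To *feed* $\omega$ to a bad state means to make a move with input $\omega$ which ends in a bad state. Fix points $a<b<c$ of the support. Reflecting the real line if necessary, assume $b-a\le c-b$. Put $M=W+1$, and say that neuron $i$ is *updated* if $|i-v|\le W$. Three facts will be used.

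**(F1)** A winner $v\le M$ updates $1,\dots,M$. A winner $v\ge M$ updates $M,\dots,N$, since $N-M\le W$.

**(F2)** If $\omega$ is fed forever, each weight moves monotonically towards $\omega$. The states therefore converge, and their limit is bad. A weight updated infinitely often tends to $\omega$, since each update has $r_i\le1-\alpha_mh(W)$.

**(F3)** While $\omega$ is being repeated, a neuron which loses once with $x_i\ne\omega$ never wins afterwards. Indeed $r_i>r_v\ge0$, so after the move it is strictly farther from $\omega$ than $v$ is, and it loses again.

**Definition 1** A *tie* is an equality $x_i=x_{i+1}$, and the neurons $i$ and $i+1$ are then *tied*. A *staircase* is a non-constant state with $a\le x_1\le\dots\le x_N\le c$ in which every tie has the value $a$ or $c$.

**Lemma 2** *If there is a bad state, then there is a bad staircase.*

**Proof:** Suppose that no staircase, and hence no reversed staircase, is bad. Feed $a$ forever to a bad state. Some neuron wins infinitely often, and by reversing the numbering we may assume that its index is at most $M$. By (F1) and (F2), the limit is a bad state with $x_1=\dots=x_M=a$.

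A *swing* starts from a bad state whose first $M$ weights all equal one of $a,c$, and feeds the other point forever. Consider a swing with states $x(t)$, limit $y$ and first winner $v$. We write out the case where $c$ is fed; the other is its mirror image. By (1),

$$c-x_i(t)=(c-a)\prod_{s<t}r_i(s),\qquad i\le M.\tag{3}$$

*Every swing has $v\le M$.* Otherwise all its winners exceed $M$, by (F3). Then $y_M=\dots=y_N=c$. Also $1=r_1(s)\ge\dots\ge r_M(s)$ for all $s$, so $a=y_1\le\dots\le y_M$. By (3), a tie $y_i=y_{i+1}<c$ requires $r_i(s)=r_{i+1}(s)$ for all $s$. The strict decrease of $h$ forces these factors to be 1, so the tie has the value $a$. Thus $y$ is a bad staircase, which was excluded.

*The next swing.* Since the nearest weight to $c$ is $x_v(0)=a$, no weight of $x(0)$ equals $c$. So $v$ wins throughout, by (F3). Hence $y_1=\dots=y_M=c$, and $y$ is constant if $v=M$.

For $t\ge1$, (3) shows that the weights $x_i(t)$, $i\le M$, exceed $a$ and decrease strictly as $|i-v|$ grows. So if $a$ is fed once to $x(t)$, the winner either exceeds $M$ or is an element of $\{1,\dots,M\}$ farthest from $v$. Choose such a move for every $t$, and pass to a subsequence along which the winner is a fixed $v'$ and the gains converge. The limit is a move from $y$ with input $a$ and winner $v'$, and it ends in a bad state because the bad set is closed. Use it as the first move of a new swing. Then $v'\le M$, so $v'$ is an element of $\{1,\dots,M\}$ farthest from $v$.

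Repeating this gives a sequence of swings whose winners, from the second swing on, alternate between $1$ and $M$. A swing with winner $M$ ends at the constant state $a$ or $c$. The next move has winner 1, so its factors satisfy $r_1<\dots<r_M<1$ and $r_i=1$ for $i>M$. By (1) it produces a bad staircase or a bad reversed staircase, a contradiction. □

The following is the familiar preservation of order [2], with the ties recorded. It is proved in the Appendix.

**Proposition 1** *Consider a move from a staircase $x$, with input $\omega\in[a,c]$, whose winner is untied or has weight $\omega$. The result $x'$ is a staircase, and every tie of $x'$ is a tie of $x$ with the same value. The condition on the winner always holds when $\omega$ is $a$ or $c$.*

**Lemma 3** *No staircase is bad.*

**Proof:** Otherwise take a bad staircase with the fewest ties. As long as we feed it by moves covered by Proposition 1, it remains a bad staircase with exactly the same ties. In particular,

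$$\text{a neuron whose weight changes is untied throughout.}\tag{4}$$

Put $d=h(1)(b-a)$, so that $b+d<c$. By (F1), neuron $M$ is updated at every move. We can therefore feed $c$ until $x_M>b+d$, and then feed $a$ until the first time that $x_M\le b$. Call the second stage the *descent*.

By (4), $M$ is untied. Every winner in the descent has the least weight, so its index is less than $M$. The last move of the descent therefore has $r_M\ge1-h(1)$, and it ends with

$$b-d\le x_M\le b.$$

Now feed $b$, and let $w$ be the winner. It is at least as near to $b$ as $M$ is, so $w\ge M$ and $x_w\le b+d$. Before the descent we had $x_w\ge x_M>b+d$. So the weight of $w$ changed during the descent. Hence $w$ is untied, and $w-v\le W$ for some winner $v<M$ of the descent.

The move with input $b$ is thus covered by Proposition 1, and it updates all of $v,\dots,N$. A tied neuron among these would have weight $a$ or $c$, and that weight would change, contrary to (4). So $v,\dots,N$ are all untied. But $v$ had the least weight when it won, so being untied it must be neuron 1. The staircase therefore has no ties. It lies in $A$ and is not bad, a contradiction. □

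## 4 Conclusion

The theorem of [6] has been proved for the slightly larger range $W<N\le2W+1$. Passing to limits among the bad states removes the estimate relating the widths of the intervals to their separation, and one class of states replaces the several families of partially organised configurations in [6]. Initial weights outside the range of the inputs, for which [6] sketches a separate argument, need no special treatment.

Two remarks, not needed for the proof, complete the picture.

First, although $T$ and $\delta$ are not explicit, they can be chosen uniformly over all laws on $[0,1]$ which give mass at least $\epsilon>0$ to each of three fixed disjoint closed intervals. Fix such a law $P$, and in the definition of a good state require (2) for all input laws in some weak neighbourhood of $P$. Lemma 1 still holds, because the mass of an open interval is lower semicontinuous in the law, and the rest is unchanged. The set of laws in question is weakly compact, so finitely many such neighbourhoods cover it.

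Second, two points do not suffice when $N\ge W+3$. Let $P$ be supported on $\{a,c\}$, and start with $x_2=a$, $x_N=c$ and all other weights in $(a,c)$. Only neurons $2$ and $N$ ever win, neither updates the other, and the other weights stay in $(a,c)$. So $x_1>x_2<x_N$ for all time.

## Appendix

**Proof of Proposition 1:** Consider an adjacent pair $i,i+1$, and let $v$ be the winner.

Suppose $x_{i+1}<\omega$. Then $x_v\ge x_{i+1}$, as $v$ is nearest to $\omega$. If $v\le i$, the winner would be tied at a value other than $\omega$, so $v\ge i+1$. Hence $r_i\ge r_{i+1}$ and $r_i>0$, and

$$\omega-x_i'=r_i(\omega-x_i)\ \ge\ r_{i+1}(\omega-x_{i+1})=\omega-x_{i+1}'.$$

Equality requires $x_i=x_{i+1}$ and $r_i=r_{i+1}$, and in that case both factors are 1. The case $x_i>\omega$ is symmetric.

In the remaining case $x_i\le\omega\le x_{i+1}$, so $x_i'\le\omega\le x_{i+1}'$. Suppose both new weights equal $\omega$. At least one of the two neurons lost, and a loser has a positive factor, so any loser among them already had weight $\omega$. Then the winner had weight $\omega$ too. Thus $x_i=x_{i+1}=\omega$.

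So $x'$ is non-decreasing, and each of its ties is a tie of $x$ with the same value. Its weights lie in $[a,c]$ by convexity, so it is a staircase.

Finally, a winner for $\omega=a$ has weight $x_1<c$. If it is tied, this weight is $a$. The case $\omega=c$ is symmetric. □
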